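# Unidentifiability of System Dynamics without Constant Rank: Exact Conditions for Analytic Systems and Exact Orders for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao and He proposed to decide whether data determine the dynamics of a system locally by comparing two null spaces at the true parameter, assuming that the Fisher information has constant rank. This test can be wrong even under that assumption. We first give a null-space condition that is necessary and sufficient for real-analytic systems, with no rank assumption. It must hold at all nearby parameters that fit the data. Our main result concerns linear time-invariant systems started from rest, with all entries of $(A,B,C)$ unknown. For every realization, input and horizon, we determine how far the dynamics can move among parameters that reproduce the data and lie within $\varepsilon$ of the truth. For small $\varepsilon$, the answer is either zero or of exact order $\varepsilon^\alpha$. The integer $\alpha$ is given by a finite chain of rank conditions, whose depths are set by the invariant factors of the modes that are neither reachable nor observable. The test of Mao and He detects exactly the case $\alpha=1$. For this model we also describe all inputs that keep the dynamics unidentifiable. When some entries of $(A,B,C)$ are known, deciding unidentifiability is NP-hard.

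## I. Introduction

An adversary who records the inputs and outputs of a plant does not need its parameters. Any model with the same input-output map suffices for planning an attack. Mao and He [1] therefore call the *dynamics* unidentifiable when parameters arbitrarily close to the true one reproduce the record but have a different input-output map.

Their main theorem [1, Thm. 3] assumes that the Fisher information matrix (FIM) has constant rank near the true parameter $\theta^*$. It asserts that the dynamics are then identifiable if and only if

$$N(W(\theta^*))\subseteq N(H(\theta^*)). \tag{1}$$

Here $W$ is the sensitivity matrix of the data, $H$ is the mixed input-parameter Hessian, and $N(\cdot)$ is the null space.

### A. Motivation

Three issues remain. First, the constant-rank assumption can fail in the cases of interest. An input tailored to the true plant may lower the rank at $\theta^*$ and not at its neighbours.

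Second, (1) is not sufficient even when the rank is constant. Take

$$y(t)=\theta_1u_1(t)+\theta_2^2u_2(t),\qquad \theta^*=0,\qquad u(t)\equiv(1,0).$$

The FIM has rank one everywhere and (1) holds. Yet the data say nothing about $\theta_2$, which changes the dynamics. Section VI shows the same failure for linear time-invariant (LTI) systems.

Third, a yes-or-no answer does not measure protection. If the adversary knows the parameter to accuracy $\varepsilon$, it matters whether the data leave an uncertainty of size $\varepsilon$ or $\varepsilon^5$ in the dynamics.

### B. Contribution

- For real-analytic systems, we correct condition (1) and remove the constant-rank assumption (Theorem 1).
- For LTI systems started from rest with all entries unknown, we compute the rank of the FIM (Theorem 2) and the exact order of the uncertainty left in the dynamics (Theorem 3, the main result). Neither minimality nor genericity is assumed, and the input is arbitrary.
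- For the same model, we characterize the inputs that achieve a prescribed order of protection, and the longest horizon on which every input does so (Theorem 4).
- We show that the decision problem becomes NP-hard if some entries are known (Proposition 1).

### C. Organization

Section II reviews earlier work and Section III formulates the problem. Section IV gives the conditions for unidentifiability, and Section V applies them to controller design. Section VI contains examples and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

*1) System identifiability:* Rank tests under a constant-rank hypothesis go back to Rothenberg [2]. Sontag [3], [4] shows that experiments whose gradients span all available gradients determine the response locally, at parameters where the dimension of that span is locally constant. By Theorem 2, these parameters are exactly the minimal realizations in our LTI model. Gevers *et al.* [5] determine the input richness needed for a nonsingular information matrix. Identification beyond first order has been studied in econometrics [6] and for mixture models [7], and Wang and Hao [8] measure it by a local inverse modulus for the parameter.

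Theorem 1 uses the Jacobian extensions of Thom and Boardman [9], which Hauenstein and Wampler [10] developed into isosingular deflation. That construction is classical, and we only apply it to dynamic identifiability.

For finite LTI data, the closest results are those of Markovsky and Dörfler [11] and Camlibel and Rapisarda [12]. They give exact Hankel-rank conditions for global uniqueness of the system within a class of given or bounded complexity. Ulusarslan *et al.* [13] treat uncontrollable systems whose state is measured. At a minimal realization, our yes-or-no criterion is the counterpart, for a system at rest, of the conditions in [11], [12], and we do not claim it as new.

What Theorem 3 adds is the local answer at every singular realization, together with its exact order. These cannot be read from the data or the transfer matrix alone, as Section VI shows. Our lower bound uses the device from [12] of perturbing a system along a left-kernel vector of a data matrix. One step of our upper bound expands a determinant in minors, as in the perturbation theory of Jordan structures [14].

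*2) Controller design:* Mao and He [1] obtain unidentifiability by confining the input to a proper subspace. Camlibel *et al.* [15] solve the opposite problem of finding the shortest experiment that identifies a minimal system.

## III. Preliminaries and Problem Formulation

### A. Basic Model

Consider

$$y(t)=f_t(u(0),\dots,u(t);\theta),\qquad u(t)\in\mathbb R^l,\quad y(t)\in\mathbb R^m,$$

where $\theta$ lies in an open set $\mathcal D\subseteq\mathbb R^n$.

**Assumption 1.** Each $f_t$ is real analytic on $\mathbb R^{l(t+1)}\times\mathcal D$.

The main special case is the LTI model of [1]:

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0. \tag{2}$$

Here $x(t)\in\mathbb R^p$, and the parameter consists of all entries of the three matrices. We write $\theta^*=(A,B,C)$ for the true parameter and $\theta'=(A',B',C')$ for a competitor.

### B. Scenario and Definitions

The adversary knows the applied input $u_d$ and the outputs $y_d(t)$ for $t\le T$, where $1\le T\le\infty$. The state is not measured. Let $\Theta_d$ be the set of parameters that reproduce these outputs. Let $\Theta\subseteq\Theta_d$ be the set of parameters whose outputs agree with those of $\theta^*$ for all inputs and all times.

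**Definition 1 (Dynamic identifiability [1]).** The dynamics are *identifiable* if $\Theta$ and $\Theta_d$ coincide near $\theta^*$. Otherwise they are *unidentifiable*.

The rows of $W(\theta)$ are the gradients $\partial y_i(t)/\partial\theta$ at $u_d$, for $t\le T$. For finite $T$, the FIM is $W^\top W$ and has the same rank as $W$.

The rows of $H(\theta)$ are the derivatives $\partial^2y_i(t)/\partial u_j(\tau)\partial\theta$ over all times and all inputs. We append the rows $\partial y_i(t)/\partial\theta$ at $u=0$. These extra rows vanish for (2), and they do not affect (1) when $T=\infty$. Thus

$$N(H(\theta))=\{\dot\theta:\ \partial_\theta f_t(u;\theta)\,\dot\theta=0\ \text{ for all }t,u\}\subseteq N(W(\theta)).$$

For (2), we measure the change in dynamics by

$$d(\theta')=\max_{0\le t<2p}\|C'A'^tB'-CA^tB\|,$$

which vanishes exactly on $\Theta$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide positive constants depending only on $\theta^*$, $u_d$ and $T$.

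**Definition 2 (Order of unidentifiability).** Let

$$\omega(\varepsilon)=\sup\{d(\theta'):\ \theta'\in\Theta_d,\ \|\theta'-\theta^*\|\le\varepsilon\}.$$

The *order* is $\alpha$ if $\omega(\varepsilon)\asymp\varepsilon^\alpha$ as $\varepsilon\downarrow0$. It is $\infty$ if the dynamics are identifiable.

A smaller order means stronger protection.

### C. Problem Formulation

We seek an exact condition for identifiability under Assumption 1. For (2), we also want to show that the order exists, compute it, and describe the inputs for which it is at most a given number.

## IV. System Unidentifiability

### A. On the Unidentifiability of Analytic Systems

The example in Section I shows that a first-order condition must be imposed at more than one point. Without constant rank, $W$ must also be enlarged. For $y(t)=\theta^2+\theta u(t)$ with $\theta^*=0$ and $u_d=0$, the dynamics are identifiable although (1) fails.

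Fix $\theta\in\Theta_d$. Let $\mathcal G_0$ be the family of scalar residuals $f_{t,i}(u_d;\cdot)-y_{d,i}(t)$, $t\le T$. Given $\mathcal G_j$, let $r_j$ be the rank of its gradients at $\theta$. Form $\mathcal G_{j+1}$ by adding the Jacobian determinants of all $(r_j+1)$-tuples from $\mathcal G_j$ with respect to $r_j+1$ of the parameters. All these functions vanish at $\theta$.

The *deflated sensitivity matrix* $W^\infty(\theta)$ has as its rows the gradients at $\theta$ of the members of $\bigcup_j\mathcal G_j$.

**Theorem 1 (Identifiability without constant rank).** *Under Assumption 1, the dynamics are identifiable if and only if*

$$N(W^\infty(\theta))\subseteq N(H(\theta))\quad\text{for all }\theta\in\Theta_d\text{ near }\theta^*. \tag{3}$$

*If $\operatorname{rank}W$ is constant near $\theta^*$, then $W^\infty$ can be replaced by $W$.*

The proof is in Appendix A.

**Remark 1.** Analyticity is stronger than the smoothness assumed in [1], and Theorem 1 needs it. For the $C^\infty$ system $y(t)=e^{-1/\theta^2}+\theta u(t)$ with $\theta^*=0$ and $u_d=0$, the dynamics are identifiable but (3) fails.

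Condition (3) is not a finite test. For LTI systems we now replace it by finitely many rank conditions at $\theta^*$ alone.

### B. On the Order of Unidentifiability of LTI Systems

Let $\mathcal R$ be the reachable subspace of (2) and $\mathcal N$ its unobservable subspace. Put $p_c=\dim\mathcal R$ and $p_o=p-\dim\mathcal N$.

Let $\mathcal O_j=\operatorname{col}(C,CA,\dots,CA^{j-1})$. The observability indices $\nu_1\ge\dots\ge\nu_m\ge0$ are defined by

$$\#\{i:\nu_i\ge j\}=\operatorname{rank}\mathcal O_j-\operatorname{rank}\mathcal O_{j-1},\qquad j\ge1.$$

They sum to $p_o$. Write $\nu=\nu_1$.

The *hidden part* $A_h$ is the map induced by $A$ on $(\mathcal R+\mathcal N)/\mathcal R$. It is the unreachable and unobservable block of the Kalman decomposition. Let $h$ be its dimension, and let $\psi_1,\dots,\psi_g$ be its nonconstant monic invariant factors, ordered so that $\psi_{i+1}$ divides $\psi_i$. If $h=0$, then $g=0$. Define

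$$L_k=\nu+\deg\psi_1+\dots+\deg\psi_k,\qquad 0\le k\le g.$$

Thus $\nu=L_0<\dots<L_g=\nu+h$.

Extend the true state $x$ and the input $u=u_d$ by zero to negative times. For $j\ge0$, let $Z_j$ be the matrix with columns

$$\operatorname{col}\big(x(t-j),u(t-j),\dots,u(t-1)\big),\qquad 1\le t\le T. \tag{4}$$

Its *deficiency* is

$$\delta_j=p_c+lj-\operatorname{rank}Z_j.$$

By Lemma 1 in Appendix B, $\delta_j$ is nonnegative and nondecreasing in $j$.

**Theorem 2 (Rank of the FIM).** *For model (2), with any realization, input and horizon,*

$$\operatorname{rank}W(\theta^*)=\sum_{i=1}^m\operatorname{rank}Z_{\nu_i},\qquad \operatorname{rank}H(\theta^*)=mp_c+lp_o.$$

*Consequently, (1) holds if and only if $\delta_\nu=0$.*

The proof is in Appendix B. Condition (1) is therefore the first of the $g+1$ conditions $\delta_{L_k}=0$. The whole chain determines the order.

**Theorem 3 (Exact order of unidentifiability).** *For model (2), with any realization, input and horizon, the order exists and equals*

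$$\boxed{\ \alpha=1+\min\{k\in\{0,\dots,g\}:\ \delta_{L_k}>0\},\ } \tag{5}$$

*where $\min\emptyset=\infty$. In particular:*

1. *The dynamics are identifiable if and only if $\operatorname{rank}Z_{\nu+h}=p_c+l(\nu+h)$.*
2. *Condition (1) fails if and only if $\alpha=1$.*

*Moreover, suppose that $T$ is finite and $\delta_{L_k}=0$. Then every $\theta'$ near $\theta^*$, with output record $y'$ under $u_d$, satisfies*

$$d(\theta')\lesssim\|y'-y_d\|+\|\theta'-\theta^*\|^{k+2}. \tag{6}$$

*If $k=g$, the last term can be omitted.*

The proof is in Appendices C and D.

The mechanism is as follows. A small perturbation can connect $k$ cyclic blocks of $A_h$ in series in front of the longest observability chain. This gives a path with delay $L_k$, which can conceal a linear relation of depth $L_k$ in the data. Each of the $k$ links costs a factor $\varepsilon$, and exciting the path costs one more. Inequality (6) shows that no other perturbation does better, however the hidden part is coupled to the rest of the system.

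The theorem also determines the effect of measurement errors. Let $\omega(\varepsilon,\sigma)$ be the supremum of $d(\theta')$ subject to $\|\theta'-\theta^*\|\le\varepsilon$ and $\|y'-y_d\|\le\sigma$.

**Corollary 1 (Inexact data).** *For model (2) with finite $T$ and $(B,C)\ne(0,0)$,*

$$\omega(\varepsilon,\sigma)\asymp\varepsilon^\alpha+\min(\varepsilon,\sigma),$$

*uniformly for small $\varepsilon$ and all $\sigma\ge0$, where $\varepsilon^\infty=0$.*

*Proof.* The upper bound follows from $d(\theta')\lesssim\varepsilon$ and (6). The lower bound $\varepsilon^\alpha$ is (5). If $B\ne0$, replace $C$ by $C+s\dot C$ with $\dot CB\neq0$. Then $d\asymp s$ and $\|y'-y_d\|\lesssim s$, so we may take $s$ to be a small multiple of $\min(\varepsilon,\sigma)$. If $B=0$, then $C\ne0$, and we perturb $B$ instead. ∎

### C. Extension to Other Models

*1) Nonzero initial state.* Suppose that $x(0)=x_0\ne0$ is fixed. The dynamics, and the distance $d$, are then given by the Markov parameters of $(A,[x_0\ B],C)$. Formula (5) remains valid if $\mathcal R$ is the reachable subspace of $(A,[x_0\ B])$ and (4) is taken over $j\le t\le T$.

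To see this, start the augmented system from rest at time $-1$, with a unit pulse in the new channel. A perturbation of $x_0$ of size $\varepsilon$ is undone by a similarity $I+O(\varepsilon)$, so fixing $x_0$ does not change the order. If $T\ge j-1$, the $j$ new rows of the data matrix are unit vectors supported on the columns $t=0,\dots,j-1$. Deleting these rows and columns preserves the deficiency. If $T<j-1$, both deficiencies are positive.

*2) Known nonlinearities.* Replace $u(t)$ in (2) by

$$w(t)=\phi_t\big(u(0),y(0),\dots,u(t),y(t)\big)\in\mathbb R^l,$$

where the maps $\phi_t$ are known. Assume that no nonzero polynomial row in the delay operator annihilates all sequences $w$ that the true system can generate. Then (5) holds with the recorded $w$ in place of $u$.

Indeed, by induction on $t$, a competitor reproduces a true output record if and only if its linear part does so when driven by the true $w$. Hence $\Theta_d$ is that of the linear model. Clearing denominators in the difference of transfer matrices and using the assumption shows the same for $\Theta$.

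*3) Known entries.* In contrast, no efficient test covers arbitrary patterns of known entries unless $\mathrm P=\mathrm{NP}$.

**Proposition 1.** *Suppose that only specified entries of $A$ and $B$ in (2) are unknown. Deciding whether the dynamics are unidentifiable is NP-hard, even for minimal realizations with integer entries, integer inputs and $T=3$.*

The proof is in Appendix E.

## V. Controller Design for Dynamic Unidentifiability of LTI Systems

### A. The Feasible Set

For $0\le k\le g$, let $\mathcal U_k$ be the set of inputs for which $\alpha\le k+1$. The feasible set of the design problem in [1] is $\mathcal U_g$.

**Theorem 4 (All protecting inputs).** *Consider model (2), and put $L=L_k$.*

1. *An input belongs to $\mathcal U_k$ if and only if it obeys a scalar law*
$$\xi x(t-L)+\sum_{i=0}^{L-1}\eta_iu(t-L+i)=0,\qquad1\le t\le T, \tag{7}$$
*with constant rows such that $(\xi|_{\mathcal R},\eta_0,\dots,\eta_{L-1})\ne0$.*
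2. *If $T<p_c+lL$, every input belongs to $\mathcal U_k$. If $p_c+lL\le T<\infty$, then $\mathcal U_k$ is a proper algebraic subset of $\mathbb R^{lT}$.*

The proof is in Appendix F.

**Remark 2.** The low-rank inputs of [1] satisfy $\eta u(t)=0$ for some $\eta\ne0$. They therefore have order one whenever $C\ne0$. They are not the only protecting inputs. If $l\ge2$ and $\nu\ge2$, apply a unit pulse to channel $i$ at time $i-1$, for $i=1,\dots,l$. This input spans $\mathbb R^l$ but obeys $u_2(t-1)=u_1(t-2)$, so it has order one for every $T$. Thus the equality in [1, Thm. 5] does not hold as an identity between sets of input sequences.

**Remark 3.** At a given realization, test (1) is correct for all inputs and horizons if and only if $h=0$. Sufficiency follows from Theorem 3. If $h>0$, a generic input with $T=p_c+l\nu$ has $\delta_\nu=0<\delta_{\nu+h}$. When $p_c+l\nu=0$, use the zero input instead.

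### B. LQR Control with Unidentifiability

From rest, the linear quadratic regulator (LQR) problem is solved by $u=0$. We therefore take $x_0\ne0$, as in Section IV-C, and a minimal plant.

Any constant state feedback gives $\delta_1>0$, and hence order one. This is the familiar loss of identifiability in closed loop, and it covers the infinite-horizon regulator. On a finite horizon the optimal gain varies with time, and [1, Remark 3] draws no conclusion. The next corollary gives a sufficient condition in that case.

**Corollary 2.** *Let $(A,B,C)$ be minimal with all entries unknown, and let $x_0\ne0$. Let $u_d$ minimize*

$$\sum_{t=0}^{T-1}\big(y(t)^\top Qy(t)+u(t)^\top Ru(t)\big)+y(T)^\top Q_Ty(T),$$

*where $Q,Q_T\succeq0$ and $R\succ0$. If $l\nu>p$, then $\alpha=1$ for every finite $T$. In particular, this holds whenever $l>m$.*

*Proof.* The optimum satisfies the costate equations

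$$\lambda(t)=C^\top QCx(t)+A^\top\lambda(t+1),\qquad Ru(t)+B^\top\lambda(t+1)=0.$$

On the window $[t-\nu,t]$, these are the stationarity conditions of a strictly convex quadratic problem with initial state $x(t-\nu)$ and linear terminal cost $2\lambda(t)^\top x$. Its unique minimizer is a linear function of $(x(t-\nu),\lambda(t))$, and this function does not depend on $t$. Therefore $\operatorname{rank}Z_\nu\le2p<p+l\nu$, and (5) applies. The last claim follows from $m\nu\ge p$. ∎

## VI. Examples

Let $l=m=1$, $B=C^\top=e_1$ and $A=\operatorname{diag}(0,A_h)$, where $A_h$ is nilpotent with Jordan blocks of sizes $d_1\ge\dots\ge d_g$. The transfer function is $1/z$. For a unit pulse at time zero, $p_c=\nu=1$ and $\operatorname{rank}Z_j=\min(T,j+1)$. Hence

$$\alpha=1+\min\{k:\ 1+d_1+\dots+d_k\ge T\}.$$

For $p=5$, the orders are as follows.

| Jordan blocks | $T=1$ | $T=2$ | $T=3$ | $T=4$ | $T=5$ | $T\ge6$ |
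|---|---|---|---|---|---|---|
| $(4)$ | 1 | 2 | 2 | 2 | 2 | $\infty$ |
| $(3,1)$ | 1 | 2 | 2 | 2 | 3 | $\infty$ |
| $(2,2)$ | 1 | 2 | 2 | 3 | 3 | $\infty$ |
| $(2,1,1)$ | 1 | 2 | 2 | 3 | 4 | $\infty$ |
| $(1,1,1,1)$ | 1 | 2 | 3 | 4 | 5 | $\infty$ |

All five realizations have the same data and the same matrices $W(\theta^*)$ and $H(\theta^*)$. Test (1) declares them identifiable for every $T\ge2$. At $T=2$, the FIM even has constant rank two near $\theta^*$.

In the last row, an extremal competitor is explicit. Let $A'$ be $\varepsilon$ times the cyclic shift of the first $T$ coordinates, extended by zero. It reproduces the data and has $CA'^TB=\varepsilon^T$.

The yes-or-no answer also depends on the realization. Take $p=m=T=1$, $l=2$, $A=C=0$ and $u(0)=(1,0)^\top$. The transfer matrix is zero for every $B$. The dynamics are identifiable if $B=(1,0)$, and have order two if $B=0$.

## VII. Conclusion

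For analytic systems, the null-space test becomes exact once the sensitivity matrix is deflated and the test is imposed along the set of parameters that fit the data. For fully parameterized LTI systems, a finite chain of ranks gives both the answer and the exact order of the remaining uncertainty. The original test is the first condition in that chain. We have not determined the order for general nonlinear systems, or minimized a general cost over the feasible sets of Theorem 4.

## Appendix

### A. Proof of Theorem 1

We use two classical facts.

- The ring of germs of real-analytic functions along a closed cube is Noetherian [16]. Hence the common zero set, in the cube, of any family of such functions is that of a finite subfamily.
- If $\theta^*$ lies in the closure of a semianalytic set $S$, there is an analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=\theta^*$ and $\gamma((0,1))\subseteq S$ [17].

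*Necessity.* Let $\theta\in\Theta_d$ lie in an open set on which $\Theta=\Theta_d$. Put $\mathcal G=\bigcup_j\mathcal G_j$, and let $r$ be the eventual value of $r_j$. If $r=n$, there is nothing to prove.

Otherwise choose $g_1,\dots,g_r\in\mathcal G$, and order the parameters, so that $\partial(g_1,\dots,g_r)/\partial(\theta_1,\dots,\theta_r)$ is nonsingular at $\theta$. Near $\theta$, the set $\mathcal Y=\{g_1=\dots=g_r=0\}$ is an analytic manifold. Its tangent space at $\theta$ is $N(W^\infty(\theta))$. For $i>r$, define the vector field

$$D_i\varphi=\det\frac{\partial(g_1,\dots,g_r,\varphi)}{\partial(\theta_1,\dots,\theta_r,\theta_i)}.$$

These $n-r$ fields are independent near $\theta$ and annihilate $g_1,\dots,g_r$. They therefore form a frame on $\mathcal Y$.

Each $D_i$ maps $\mathcal G$ into itself, and every member of $\mathcal G$ vanishes at $\theta$. So each residual, restricted to $\mathcal Y$, has zero Taylor series at $\theta$. Hence $\mathcal Y\subseteq\Theta_d=\Theta$ near $\theta$. Differentiating $f_t(u;\cdot)$ along $\mathcal Y$ gives (3).

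*Sufficiency.* Suppose that the dynamics are unidentifiable. By the two facts, there is an analytic curve with $\gamma(0)=\theta^*$ and $\gamma((0,1))\subseteq\Theta_d\setminus\Theta$. For some $t,i,u$, the function $\beta(s)=f_{t,i}(u;\gamma(s))$ is not constant.

Let $\mathcal G^*$ be the closure of $\mathcal G_0$ under taking Jacobian determinants of all sizes. This family is countable, and it contains the family $\mathcal G$ of every point of $\Theta_d$. For $\varphi\in\mathcal G^*$, the function $\varphi\circ\gamma$ either vanishes identically or has countably many zeros.

We can thus choose arbitrarily small $s>0$ such that $\beta'(s)\ne0$ and every $\varphi\in\mathcal G^*$ vanishing at $\gamma(s)$ vanishes along the whole curve. Then $\gamma'(s)$ lies in $N(W^\infty(\gamma(s)))$ but not in $N(H(\gamma(s)))$. So (3) fails.

Finally, if $\operatorname{rank}W$ is constant near $\theta^*$, induction shows that all added determinants vanish identically there. They contribute only zero rows. ∎

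### B. Spaces of Filters and Proof of Theorem 2

Identify a sequence $u$ with the formal series $\sum_{t\ge0}u(t)z^{-t}$. Write

$$X=(zI-A)^{-1}B,\qquad X'=(zI-A')^{-1}B',\qquad E=C'X'-CX.$$

Let $M$ be the space of strictly proper rational rows $a$ such that $(au_d)(t)=0$ for all $t\le T$. By causality, $M$ is closed under multiplication by proper rational scalars. Also, $\theta'\in\Theta_d$ if and only if the rows of $E$ lie in $M$. Define

$$U_j=\Big\{\xi X+\sum_{i=0}^{j-1}\eta_iz^i:\ \xi\in\mathbb R^{1\times p},\ \eta_i\in\mathbb R^{1\times l}\Big\},\qquad V_j=z^{-j}U_j.$$

Let $(A_c,B_c)$ be the restriction of $(A,B)$ to $\mathcal R$, and put $X_c=(zI-A_c)^{-1}B_c$. The rows of $X_c$ form a basis of $U_0$.

**Lemma 1.**

1. *We have $U_j+zU_j\subseteq U_{j+1}$, with equality for $j\ge1$. Moreover, $V_j\subseteq V_{j+1}$, $\dim V_j=p_c+lj$, and $\delta_j=\dim(V_j\cap M)$.*
2. *There are rows $v_1,\dots,v_l\in U_1$ and integers $\kappa_b\ge0$ with sum $p_c$ such that $\{z^iv_b:\ 1\le b\le l,\ 0\le i<\kappa_b+j\}$ is a basis of $U_j$ for every $j\ge0$. The matrix $v=\operatorname{col}(v_1,\dots,v_l)$ has a polynomial inverse whose column $b$ has degree at most $\kappa_b$.*

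*Proof.* The inclusions and the equality follow from $zX=AX+B$. An element of $U_j$ is zero exactly when $\xi|_{\mathcal R}=0$ and all $\eta_i=0$, which gives the dimension. The corresponding element of $V_j$ sends $u_d$ to

$$\xi x(t-j)+\sum_i\eta_iu(t-j+i).$$

So evaluation on the data maps $V_j$ onto the row space of $Z_j$, with kernel $V_j\cap M$.

For part 2 we use Brunovský's theorem [18]. State feedback and changes of state and input coordinates turn a reachable pair into $l$ separate chains of delays, of lengths $\kappa_b\ge0$. Let $v_b$ be the transfer row from the original input to the end of chain $b$, or to the $b$th transformed input if $\kappa_b=0$.

The rows $z^iv_b$ with $i<\kappa_b$ give the new states, and the rows $z^{\kappa_b}v_b$ give the new inputs. This proves the basis property for $j=0,1$. Part 1 extends it to all $j$. Expanding the rows of $I_l$ in the basis of $U_1$ gives the inverse of $v$. ∎

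*Proof of Theorem 2.* The derivative of the transfer matrix in the direction $(\dot A,\dot B,\dot C)$ is

$$\dot G=\dot CX+C(zI-A)^{-1}(\dot AX+\dot B).$$

The direction lies in $N(H)$ exactly when $\dot G=0$. It lies in $N(W)$ exactly when the rows of $\dot G$ lie in $M$.

Use coordinates $x=(x_o,x_n)$ with $\mathcal N=\{x_o=0\}$, so that

$$A=\begin{bmatrix}A_o&0\\A_{no}&A_n\end{bmatrix},\qquad B=\begin{bmatrix}B_o\\B_n\end{bmatrix},\qquad C=[C_o\ \ 0]. \tag{8}$$

By the dual of Brunovský's theorem, we can choose the coordinates $x_o$, a matrix $K_0$ and an invertible $S$ so that $A_0=A_o+K_0C_o$ and $C_0=SC_o$ have the following property. Row $i$ of $C_0(zI-A_0)^{-1}$ equals $(z^{-1},\dots,z^{-\nu_i})$ on the $i$th block of coordinates and is zero elsewhere.

The matrix $\Lambda_0=S+C_0(zI-A_0)^{-1}K_0$ is proper with a proper inverse. The resolvent identity gives

$$\Lambda_0\dot G=S\dot CX+C_0(zI-A_0)^{-1}\big(K_0\dot CX+[I\ \ 0](\dot AX+\dot B)\big).$$

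For each $\dot C$, the last factor ranges over all matrices with rows in $U_1$. The rows of $\Lambda_0\dot G$ therefore range independently over the spaces

$$U_0+z^{-1}U_1+\dots+z^{-\nu_i}U_1=V_{\nu_i}.$$

The rows of $\dot G$ lie in $M$ if and only if those of $\Lambda_0\dot G$ do. Hence

$$\operatorname{rank}H=\sum_i(p_c+l\nu_i),\qquad \operatorname{rank}H-\operatorname{rank}W=\sum_i\delta_{\nu_i}.$$

These are the stated formulas. Since $N(H)\subseteq N(W)$ and $\delta_j$ is nondecreasing, (1) is equivalent to $\delta_\nu=0$. ∎

### C. Proof of Theorem 3: Lower Bound

Put $L=L_k$ and assume $\delta_L>0$. We show that $\omega(\varepsilon)\gtrsim\varepsilon^{k+1}$. Choose

$$0\ne a=z^{-L}\Big(\xi X+\sum_{j<L}\eta_jz^j\Big)\in M.$$

If $L=0$, then $k=0$, and it suffices to replace $C$ by $C+\varepsilon e\xi$ with any $e\ne0$. Assume from now on that $L\ge1$.

*Step 1: A path with delay $L$.* We construct $A_1=A+O(\varepsilon)$ and $C_1=C+O(\varepsilon)$, equal to $A$ and $C$ on $\mathcal R$, and fixed vectors $b$ and $e\ne0$, such that

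$$C_1(zI-A_1)^{-1}b=\varepsilon^ke\,z^{-L}+\text{lower powers of }z. \tag{9}$$

If $\nu\ge1$, choose $b_0\in\ker\mathcal O_{\nu-1}$ with $e=CA^{\nu-1}b_0\ne0$, and put $C_1=C$. When $k=0$, the choice $A_1=A$, $b=b_0$ gives (9).

Let $k\ge1$ and $d_i=\deg\psi_i$. Lift generators of the cyclic summands of $A_h$ to vectors $b_1,\dots,b_g\in\mathcal N$. The vectors $A^jb_i$ with $j<d_i$ give a basis of $(\mathcal R+\mathcal N)/\mathcal R$. Choose rows $\varphi_i$ that vanish on $\mathcal R$ and on all these vectors, except that $\varphi_iA^{d_i-1}b_i=1$. For $i,j\ge1$, we then have

$$\varphi_i(zI-A)^{-1}b_j=\begin{cases}1/\psi_i,&i=j,\\0,&i\ne j,\end{cases}\qquad C(zI-A)^{-1}b_j=0.$$

If $\nu=0$, so that $C=0$, put $b_0=0$ and $C_1=\varepsilon e\varphi_1$ with any $e\ne0$. In both cases set

$$A_1=A+\varepsilon\sum_{i=1}^kb_{i-1}\varphi_i,\qquad b=b_k,\qquad o_i=\varphi_i(zI-A_1)^{-1}b.$$

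The resolvent identity reads

$$(zI-A_1)^{-1}b=(zI-A)^{-1}\Big(b_k+\varepsilon\sum_{i=1}^kb_{i-1}o_i\Big).$$

With the strictly proper functions $s_i=\varepsilon\varphi_i(zI-A)^{-1}b_0$, it gives

$$o_k=\frac1{\psi_k}+s_ko_1,\qquad o_i=\frac{\varepsilon o_{i+1}}{\psi_i}+s_io_1\quad(i<k).$$

Thus $(1-s)o_1=\varepsilon^{k-1}/(\psi_1\cdots\psi_k)$ for some strictly proper $s$. The left side of (9) equals $\varepsilon C(zI-A)^{-1}b_0\,o_1$ if $\nu\ge1$, and $\varepsilon e\,o_1$ if $\nu=0$. This proves (9).

*Step 2: Feeding the relation into the path.* Define

$$A'=A_1+\varepsilon b\xi,\qquad B'=B+\varepsilon\sum_{j<L}A'^jb\,\eta_j,\qquad C'=C_1.$$

Then $\theta'-\theta^*=O(\varepsilon)$. The column

$$\tau=C'(zI-A')^{-1}b=\frac{C_1(zI-A_1)^{-1}b}{1-\varepsilon\xi(zI-A_1)^{-1}b}$$

has the same leading term as (9). So $C'A'^jb=0$ for $j<L-1$, and hence $C'(zI-A')^{-1}A'^jb=z^j\tau$ for $j<L$. Since $A_1X=AX$ and $C_1X=CX$,

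$$E=C'(zI-A')^{-1}\big((A'-A)X+B'-B\big)=\varepsilon\,(z^L\tau)\,a.$$

The factor $z^L\tau$ is proper, so the rows of $E$ lie in $M$ and $\theta'\in\Theta_d$.

The first nonzero Markov parameter of $E$ is $\varepsilon^{k+1}e$ times that of $a$. It occurs among the first $2p$, because $E$ has a realization with $2p$ states. Hence $d(\theta')\gtrsim\varepsilon^{k+1}$. Rescaling $\varepsilon$ by a constant proves the claim. ∎

### D. Proof of Theorem 3: Upper Bound

We prove (6). Let $T$ be finite, and put $L=L_k$, $D=L-\nu$ and $\varepsilon=\|\theta'-\theta^*\|$. Assume $\delta_L=0$. Blocks of size zero are allowed below. For a polynomial matrix, $O(\varepsilon)$ refers to its coefficients, and all degrees are bounded independently of $\theta'$.

Fix a large radius $\varrho$, exceeding the spectral radius of $A$ by at least two. For rational matrices, write $\|\Phi\|=\max_{|z|=\varrho}\|\Phi(z)\|$. For strictly proper $\Phi$, let $|\Phi|_d$ be the Euclidean norm of $((\Phi u_d)(t))_{t\le T}$. In particular, $|E|_d=\|y'-y_d\|$.

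If $\Lambda$ is proper and neither $\Lambda$ nor $\Phi$ has poles in $|z|\ge\varrho$, then Cauchy's estimates and causality give

$$|\Phi|_d\lesssim\|\Phi\|,\qquad|\Lambda\Phi|_d\lesssim\|\Lambda\|\,|\Phi|_d. \tag{10}$$

Cauchy's estimates also give $d(\theta')\lesssim\|E\|$, so it suffices to bound $\|E\|$. We will show that a filtered version of $E$ is close to a matrix with rows in the fixed space $V_L$.

*Step 1: Removing the perturbation of the observable part.* Use the coordinates (8). Since $\ker\mathcal O_\nu=\mathcal N$, there is a fixed $\Gamma$ with $\Gamma\mathcal O_\nu=[I\ \ 0]$. Apply to $\theta'$ the similarity

$$\operatorname{col}\big(\Gamma\mathcal O'_\nu,\ [0\ \ I]\big)=I+O(\varepsilon).$$

This leaves $E$ unchanged and keeps $\theta'-\theta^*=O(\varepsilon)$. We may therefore assume that $\Gamma\mathcal O_\nu'=[I\ \ 0]$.

Iterating $zX=AX+B$ and its primed version gives

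$$z^jE=C'A'^jX'-CA^jX+P_j,\qquad0\le j\le\nu, \tag{11}$$

where $P_j=O(\varepsilon)$ is a polynomial matrix of degree less than $j$. Stack these equations for $j<\nu$ and multiply by $\Gamma$. With $K=\Gamma\operatorname{col}(I,zI,\dots,z^{\nu-1}I)$, we obtain

$$X_o'=X_o+KE-\Pi,$$

where $\Pi=O(\varepsilon)$ is polynomial of degree less than $\nu$.

Divide $A_{no}'\Pi=(zI-A_n')\Pi_1+\Pi_0$, with $\Pi_0$ constant. Both $\Pi_0$ and $\Pi_1$ are $O(\varepsilon)$, and $\deg\Pi_1<\nu$. Set

$$A''=\begin{bmatrix}A_o&0\\A_{no}'&A_n'\end{bmatrix},\qquad B''=\begin{bmatrix}B_o\\B_n'-\Pi_0\end{bmatrix},\qquad X''=(zI-A'')^{-1}B''.$$

Substituting the formula for $X_o'$ into $(zI-A_n')X_n'=A_{no}'X_o'+B_n'$ yields

$$X'=X''+JKE-\operatorname{col}(\Pi,\Pi_1),\qquad J=\operatorname{col}\big(I,(zI-A_n')^{-1}A_{no}'\big).$$

Insert this into (11) with $j=\nu$. Since $CA^\nu$ vanishes on $\mathcal N$, we have $CA^\nu X=CA^\nu X''$. Therefore

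$$z^\nu\Lambda E=\gamma X''+\eta(z),\qquad\Lambda=I-z^{-\nu}C'A'^\nu JK. \tag{12}$$

Here $\gamma=C'A'^\nu-CA^\nu=O(\varepsilon)$, and $\eta=O(\varepsilon)$ is polynomial of degree less than $\nu$.

As $\deg K<\nu$, we have $\Lambda(z)-I=O(1/|z|)$ for large $|z|$, uniformly in small $\varepsilon$. We take $\varrho$ large enough that $\|\Lambda-I\|\le1/2$.

The matrices $A''-A$ and $B''-B$ are $O(\varepsilon)$ and have their ranges in $\mathcal N$. Hence $\mathcal R+\mathcal N$ is invariant under $A''$ and contains the range of $B''$. From now on we restrict $(A'',B'',\gamma)$ to this subspace.

*Step 2: Separating the hidden part from the reachable part.* Take fixed coordinates $(\zeta,s)$ on $\mathcal R+\mathcal N$ with $\mathcal R=\{s=0\}$. In these coordinates,

$$A''=\begin{bmatrix}A_c''&A_{ch}''\\A_{hc}''&A_h''\end{bmatrix}=\begin{bmatrix}A_c&A_{ch}\\0&A_h\end{bmatrix}+O(\varepsilon),\qquad B''=\begin{bmatrix}B_c''\\B_h''\end{bmatrix}=\begin{bmatrix}B_c\\0\end{bmatrix}+O(\varepsilon).$$

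For $Y\in\mathbb R^{h\times p_c}$, the variable $\tilde s=s-Y\zeta$ satisfies $z\tilde s=\hat A\tilde s+\Xi\operatorname{col}(\zeta,u)$, where

$$\hat A=A_h''-YA_{ch}'',\qquad\Xi=\big[A_{hc}''+\hat AY-YA_c'',\ \ B_h''-YB_c''\big].$$

Write the matrix of Lemma 1 as $v=S_v\operatorname{col}(X_c,I)$, with $S_v$ constant of rank $l$. We claim that some $Y=O(\varepsilon)$ makes $\Xi=\hat BS_v$ for a constant matrix $\hat B$.

Modulo matrices of the form $\hat BS_v$, this is a system of $hp_c$ equations in $hp_c$ unknowns. At the unperturbed system, $Y=0$ is a solution, and the derivative with respect to $Y$ is

$$Y\mapsto[A_hY-YA_c,\ -YB_c].$$

Suppose that this matrix equals some $\hat BS_v$. Multiplying by $\operatorname{col}(X_c,I)$ and then by $v^{-1}$ gives

$$(A_h-zI)\,YX_cv^{-1}=\hat B.$$

By Lemma 1, $YX_cv^{-1}$ is polynomial. Comparing degrees forces it to vanish, so $Y=0$. The derivative is thus invertible modulo the matrices $\hat BS_v$, and the implicit function theorem proves the claim. It follows that $\hat A=A_h+O(\varepsilon)$ and $\hat B=O(\varepsilon)$.

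Let $X_c''$ be the $\zeta$-block of $X''$, and put $v''=S_v\operatorname{col}(X_c'',I)$. Then $\|X_c''-X_c\|+\|v''-v\|\lesssim\varepsilon$. Equation (12) becomes

$$z^\nu\Lambda E=\gamma_cX_c''+\eta+\Phi v'',\qquad\Phi=\hat C(zI-\hat A)^{-1}\hat B,$$

with constant matrices $\gamma_c,\hat C=O(\varepsilon)$.

The rows of $\gamma_cX_c+\eta$ lie in $U_\nu$. Hence this matrix equals $Pv$ for a polynomial matrix $P$, and

$$z^\nu\Lambda E=(P+\Phi)v+\Delta_1,\qquad\Delta_1=\gamma_c(X_c''-X_c)+\Phi(v''-v). \tag{13}$$

The map $(\gamma_c,\eta)\mapsto P$ is a fixed injective linear map, so $\|\gamma_c\|\lesssim\|P\|$. Since $\Phi$ is strictly proper with poles inside the circle, $P$ is the polynomial part of $P+\Phi$. Cauchy's estimates then give $\|P\|+\|\Phi\|\lesssim\|P+\Phi\|$. As $v^{-1}$ is a fixed polynomial matrix,

$$\|\Delta_1\|\lesssim\varepsilon\|P+\Phi\|\lesssim\varepsilon\|(P+\Phi)v\|\lesssim\varepsilon\big(\|E\|+\|\Delta_1\|\big).$$

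For small $\varepsilon$, we conclude that

$$\|\Delta_1\|\lesssim\varepsilon\|E\|. \tag{14}$$

*Step 3: Approximating the hidden resolvent.* Let $\pi=\psi_{k+1}\cdots\psi_g$, which has degree $h-D$. By the Smith form, $\pi$ is the greatest common divisor of the minors of size $h-k$ of $zI-A_h$. It therefore divides all minors of size at least $h-k$.

Expand a minor of size $r$ of $zI-\hat A$ in the entries of $\hat A-A_h$. The terms of degree $i$ are combinations, with coefficients $O(\varepsilon^i)$, of minors of size $r-i$ of $zI-A_h$. Taking $r=h$ and $r=h-1$, Euclidean division by $\pi$ gives

$$\det(zI-\hat A)=\pi q+r_0,\qquad\operatorname{adj}(zI-\hat A)=\pi\Omega+r_1,$$

with $r_0=O(\varepsilon^{k+1})$ and $r_1=O(\varepsilon^k)$. Here $q=\psi_1\cdots\psi_k+O(\varepsilon)$ is monic of degree $D$. The polynomial matrix $\Omega$ has bounded coefficients and degree less than $D$.

Both $q$ and $\det(zI-\hat A)$ are bounded above and away from zero on the circle. Therefore

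$$\|q\Phi-\hat C\Omega\hat B\|=\Big\|\hat C\,\frac{qr_1-r_0\Omega}{\det(zI-\hat A)}\,\hat B\Big\|\lesssim\varepsilon^{k+2}. \tag{15}$$

If $k=g$, then $\pi=1$, both remainders vanish, and the left side is zero. This includes the case $h=0$, where $q=1$ and $\Phi=0$.

*Step 4: Using the rank condition.* Put

$$a=z^{-L}(qP+\hat C\Omega\hat B)v.$$

The rows of $qPv$ lie in $U_{\nu+D}$, and those of $\hat C\Omega\hat Bv$ lie in $U_D$. So the rows of $a$ lie in $V_L$. By (13)–(15),

$$z^{-D}q\Lambda E=a+\Delta_2,\qquad\|\Delta_2\|\lesssim\varepsilon\|E\|+\varepsilon^{k+2}.$$

The matrix $\Delta_2$ is strictly proper with no poles in $|z|\ge\varrho$, because the other two terms are.

Since $\delta_L=0$, the seminorm $|\cdot|_d$ is a norm on the fixed finite-dimensional space $V_L$. Hence $\|a\|\lesssim|a|_d$. The factor $z^{-D}q\Lambda$ is proper, and it and its inverse are uniformly bounded on the circle. Using (10),

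$$\|E\|\lesssim\|a\|+\|\Delta_2\|\lesssim|a|_d+\|\Delta_2\|\lesssim|E|_d+\varepsilon\|E\|+\varepsilon^{k+2}.$$

For small $\varepsilon$, the term $\varepsilon\|E\|$ is absorbed by the left side. This proves (6). When $k=g$, the term $\varepsilon^{k+2}$ is absent throughout.

*Step 5: Conclusion.* If $T=\infty$ and $\delta_{L_k}=0$, the same equality holds on some finite horizon, and we apply (6) there. So for every horizon, $\delta_{L_k}=0$ implies $\omega(\varepsilon)\lesssim\varepsilon^{k+2}$. For $k=g$, it implies $\omega(\varepsilon)=0$ for small $\varepsilon$.

Let $k^*$ be the minimum in (5). If $k^*=\infty$, the dynamics are identifiable. If $1\le k^*\le g$, the choice $k=k^*-1$ gives $\omega(\varepsilon)\lesssim\varepsilon^{k^*+1}$. If $k^*=0$, the same bound holds because $d$ is locally Lipschitz. Appendix C gives the matching lower bound, which proves (5). Statements 1 and 2 follow from the monotonicity of $\delta_j$ and Theorem 2. ∎

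### E. Proof of Proposition 1

We reduce from PARTITION, which is NP-complete [19]. Given positive integers $c_1,\dots,c_r$, it asks whether $\sum_i\pm c_i=0$ for some choice of signs. Writing $^+$ for the next time step, consider

$$x_i^+=a_iu_0+u_i,\qquad w^+=su_0+u_{r+1},\qquad q_i^+=x_i-w,\qquad e_i^+=b_ix_i+q_i,$$

for $1\le i\le r$, with outputs $y_i=e_i$ and $y_0=\sum_ic_i(2x_i-w)$. The unknown entries are $a_i,b_i,s$, and their true values are zero.

The true system is reachable through $u_1,\dots,u_{r+1}$. It is observable because $y_i$ reveals $e_i$, $q_i$ and $x_i-w$, after which $y_0$ reveals $w$.

Apply $u_0=1$, $u_i=z^{-1}$ for $1\le i\le r$, and $u_{r+1}=0$. The outputs are

$$y_i=a_ib_iz^{-2}+(a_i+b_i-s)z^{-3}+z^{-4},\qquad y_0=z^{-1}\sum_ic_i(2a_i-s)+2z^{-2}\sum_ic_i.$$

For $T=3$, the set $\Theta_d$ is therefore the cone

$$a_ib_i=0,\qquad a_i+b_i=s,\qquad\sum_ic_i(2a_i-s)=0.$$

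The first two equations give $2a_i-s=\pm s$. So the cone has a nonzero point exactly when a partition exists.

On $\Theta$, the transfer function from $u_i$ to $y_i$ also forces $b_i=0$. Then $a_i=s$ and $s\sum_ic_i=0$, so $\Theta=\{0\}$. Hence the dynamics are unidentifiable exactly when a partition exists. ∎

### F. Proof of Theorem 4

By (5) and monotonicity, an input lies in $\mathcal U_k$ exactly when $\delta_L>0$. By Lemma 1, this is equivalent to (7).

The matrix $Z_L$ has $T$ columns, so $T<p_c+lL$ forces $\delta_L>0$. Its entries are linear in the input, so $\mathcal U_k$ is algebraic for finite $T$. It remains to find one input with $\delta_L=0$ when $T\ge p_c+lL$.

Put $t_b=\sum_{b'<b}(\kappa_{b'}+L)$ and

$$u=v^{-1}\operatorname{col}\big(z^{-\kappa_1-t_1},\dots,z^{-\kappa_l-t_l}\big).$$

By the degree bounds in Lemma 1, this input is supported on $t\ge0$. The basis element $z^{i-L}v_b$ of $V_L$, with $0\le i<\kappa_b+L$, sends it to a unit pulse at time $t_b+\kappa_b+L-i$. These times run through $1,\dots,p_c+lL$ without repetition. Thus $V_L\cap M=\{0\}$. ∎
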